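# Arc Reversal and Canonical Chain Graphs for Sets of Desirable Gambles

Claude

*Autonomous unpublished manuscript*

**Abstract**

A joint probability decomposes into a marginal and a conditional in any order of its variables. A coherent set of desirable gambles usually does not, and Moral proposed using this fact to orient arcs. This paper studies how much graphical structure a joint set on finite variables determines. We classify all the coherent sets on two variables that decompose in both orders. We prove that every coherent set with no state of upper probability zero has a canonical ordered chain graph. This graph shows exactly its decompositions and those of its irrelevance statements that involve all the variables. When such states are allowed, the decompositions can form any union-closed family containing the two trivial ones. We also show that Moral's irrelevance has no finite axiomatization. Finally, for credal networks under epistemic irrelevance, we characterize when two networks with strictly positive local credal sets have the same joint credal set, and we prove that every finitely generated coherent set has a least network structure. No genericity or faithfulness is assumed.

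**Keywords.** Desirable gambles, epistemic irrelevance, marginal extension, chain graphs, credal networks, Markov equivalence.

## 1 Introduction

Directed graphical models rest on the chain rule. Since the rule holds in every order, a probability distribution cannot distinguish $X\to Y$ from $Y\to X$, and the graph of a Bayesian network is identified at best up to Markov equivalence [12, 14].

Moral [11] defined epistemic irrelevance for sets of desirable gambles by requiring the joint set to be recoverable from marginal and conditional information. He observed that this can be possible in one order and impossible in the other, and suggested using the difference to orient arcs. As some sets decompose in no order, he proposed chain graphs for future study. Behind both proposals there is one question: which graph, if any, does an imprecise joint model determine?

We answer it as follows.

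- Theorem 1 lists all the coherent sets on two variables for which the arc can be reversed. If no state has upper probability zero, they are just the vacuous set and the sets given by one positive probability. As a consequence, no finite list of graphoid-like properties is complete for Moral's irrelevance (Theorem 2).
- Theorem 3 characterizes the possible patterns of decomposition of an arbitrary coherent set. If no state has upper probability zero, Theorems 4 and 5 describe the pattern by a canonical chain graph. An arc can then be reversed only inside a block of variables that is precise or vacuous in each context.
- Theorems 6 and 7 treat the weaker notion of irrelevance used in credal networks [1, 3]. The first gives a complete invariant for networks with strictly positive local credal sets. The second gives a least network structure for every set that is closed once zero is added, in particular for every finitely generated set.

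The closest earlier work concerns previsions. Decomposable credal sets are called rectangular in decision theory [5], and rectangularity is a form of separability. Gorman [6] showed that overlapping separability forces additivity, and von Stengel [15] extended this to cases with maxima and minima. Related conclusions appear in [4, 10] and, for mutual independence under sublinear expectations, in [7]. So the alternative between precision and vacuity is not new for previsions without null states. Our modules are borrowed from that tradition and from substitution decomposition [9].

Those results concern real-valued functionals. They do not see boundary gambles or conditioning on null events, and both change the answer here (Examples 1 and 2). Nor do they cover credal networks, whose joint sets are in general not rectangular. Miranda and Zaffalon [8] study when marginal and conditional models conform with a joint one. De Bock [2] points out that Markov equivalent graphs can express different irrelevance assessments. Under positivity, Theorem 6 says exactly when two networks agree.

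The paper is organized as follows. Section 2 gives the basic concepts. Section 3 classifies the reversible sets, and Section 4 draws the consequences for the graphoid axioms. Section 5 builds the canonical chain graph, Section 6 deals with credal networks, and Section 7 concludes.

## 2 Sets of Desirable Gambles

We consider finitely many variables $X_i$, $i\in V$. Each takes values in a finite set with **at least two elements**, and $\Omega$ is the product of these sets. For $A\subseteq V$, $X_A$ is the corresponding joint variable. The indicator of an event $M$ is $\mathbf 1_M$.

A set $\mathcal D$ of gambles (real functions on $\Omega$) is *coherent* if it does not contain $0$, contains every non-zero $f\ge0$, and is closed under sums and positive multiples. We write $\mathcal C=\mathcal D\cup\{0\}$. Coherence implies

$$f_1,\dots,f_k\in\mathcal C,\quad f_1+\dots+f_k\le0\quad\Longrightarrow\quad f_1=\dots=f_k=0.\tag{1}$$

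The *marginal* on $A$ consists of the members of $\mathcal D$ that depend only on $X_A$. The *conditional set* on a non-empty event $M$ consists of the gambles $f$ on $M$ with $f\mathbf 1_M\in\mathcal D$. Combining both operations gives $\mathcal D(X_B|x_A)$.

### 2.1 Previsions and Credal Sets

The following facts are standard [16]. The lower prevision is $\underline E[f|M]=\sup\{c:(f-c)\mathbf 1_M\in\mathcal C\}$. The credal set $\mathcal M(M)$ consists of the probabilities on $M$ that give non-negative expectation to every gamble in the conditional set. It is non-empty, compact and convex, and $\underline E[f|M]$ is the minimum expectation over it. We omit $M$ when $M=\Omega$, and write $\underline p$ for lower probabilities. If $P\in\mathcal M$ and $P(M)>0$, then $P(\cdot|M)\in\mathcal M(M)$.

The least coherent set with credal set $K$ is

$$\mathcal D_K=\{f:\min_{P\in K}E_P[f]>0\}\cup\{f\ge0: f\ne0\}.$$

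A set is *vacuous* if it contains only non-negative gambles. It is *Bayesian* if it equals $\mathcal D_{\{P\}}$ for a strictly positive $P$.

An event is *null* if its upper probability is zero, and *positive* if its lower probability is not zero. A set has no null states exactly when $\mathcal M$ contains a strictly positive probability. This property passes to marginals and conditional sets, and it allows lower probabilities equal to zero.

We call $\mathcal D$ *closed* if $\mathcal C$ is topologically closed. Every coherent set generated by finitely many gambles is closed.

### 2.2 Modules

A non-empty event $M$ is a *module* if every $f\in\mathcal C$ is the sum of a member of $\mathcal C$ that is constant on $M$ and a member of $\mathcal C$ that vanishes outside $M$. Let $f[M/c]$ be $f$ with its values on $M$ replaced by $c$. The condition says that, for some $c$,

$$f[M/c]\in\mathcal C\qquad\text{and}\qquad(f-c)\mathbf 1_M\in\mathcal C.$$

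We call this a *step on $M$* with constant $c$. Necessarily $c\le\underline E[f|M]$, so $f[M/\underline E[f|M]]\in\mathcal C$ too.

To *paste* a probability $Q$ on $M$ into $P$ is to form $P\mathbf 1_{\Omega\setminus M}+P(M)Q$.

**Lemma 1**

*(a) If $M$ is a module, pasting $Q\in\mathcal M(M)$ into $P\in\mathcal M$ gives a member of $\mathcal M$.*

*(b) Let all the members of $K$ have the same support. Then $M$ is a module of $\mathcal D_K$ if and only if $M$ is null or $K$ is closed under pasting the conditionals $P'(\cdot|M)$, $P'\in K$.*

*(c) Let $M\subseteq N$. If $M$ is a module, it is a module of the conditional set on $N$. The converse holds if $N$ is a module.*

**Proof.-** For (a), the pasted probability gives $f\in\mathcal C$ the expectation $E_P[f[M/c]]+P(M)E_Q[f-c]\ge0$.

Necessity in (b) follows from (a). For sufficiency, let $f\in\mathcal C$. If $f\ge0$ or $M$ is null, take $c=\min_Mf$. Otherwise let $m=\min_{P'\in K}E_{P'}[f|M]$. Closure under pasting gives $\underline E[f[M/m]]\ge\underline E[f]>0$. As $M$ is positive, any $c$ slightly smaller than $m$ works.

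The first part of (c) holds because a step on $M$ changes nothing outside $N$. For the converse, make a step on $N$ and decompose the summand that vanishes outside $N$. ■

Every non-empty event is a module of a Bayesian set, by (b), and of the vacuous set, with $c=\min_Mf$.

### 2.3 Epistemic Irrelevance

We call $A\subseteq V$ a *cut* if $\mathcal D$ is generated by its marginal on $A$ and its conditional sets given the values of $X_A$. In the notation of [11], $\mathcal D=\mathcal D_m(X_A)\oplus\mathcal D_v(X_{V\setminus A}|X_A)$. Explicitly, every $f\in\mathcal C$ can be written

$$f=g(X_A)+\sum_a h_a,\qquad g\in\mathcal C,\quad h_a=(f-g(a))\mathbf 1_{X_A=a}\in\mathcal C.\tag{2}$$

Making the steps one after another, we see that $A$ is a cut if and only if all the events $\{X_A=a\}$ are modules. Two more facts follow directly from (2). Let $A\subseteq S\subseteq V$. If $A$ is a cut, it is a cut of the marginal on $S$. The converse holds if $S$ is a cut.

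For disjoint $A,B,Z$, Moral's statement $I(A,B|Z)$, read "$X_A$ is irrelevant to $X_B$ given $X_Z$", amounts to two conditions [11, Section 2.4]:

1. $A\cup Z$ is a cut of the marginal on $A\cup B\cup Z$.
2. $\mathcal D(X_B|x_A,x_Z)$ does not depend on $x_A$.

For Bayesian sets this is ordinary conditional independence. The vacuous set satisfies every statement.

## 3 Arc Reversal

In this section there are two variables, $X$ and $Y$. States are called *cells*, the events $\{X=x\}$ are *rows*, and the events $\{Y=y\}$ are *columns*. Rows and columns are *lines*. A coherent set is *reversible* if each of the two variables is a cut, that is, if all the lines are modules.

Let $S$ be a non-empty set of cells. Its *components* are the connected classes for the relation of sharing a line. A cell of $S$ is *inner* if both its row and its column contain other cells of $S$. We partition $S$ into *bundles*: each inner cell is a bundle by itself, and two non-inner cells are in the same bundle when they share a line. This is an equivalence relation, since a non-inner cell shares at most one of its lines with other cells of $S$.

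A credal set has *bundle form* if, for some $S$, it is

$$K=\Big\{\sum_{\Gamma}r(\Gamma)\sum_{b\subseteq\Gamma}w_bQ_b\ :\ r\in K_0,\ Q_b\in K_b\Big\}.$$

Here $\Gamma$ ranges over the components and $b$ over the bundles. The weights $w_b>0$ are fixed and add up to one in each component. The sets $K_0$ and $K_b$ are credal sets of strictly positive probabilities, on the set of components and on $b$ respectively.

**Theorem 1** *A coherent set on $(X,Y)$ is reversible if and only if it is vacuous or equals $\mathcal D_K$ for some $K$ of bundle form. In particular:*

*(a) A set without null states is reversible if and only if it is vacuous or Bayesian.*

*(b) A closed set is reversible if and only if it is vacuous.*

**Proof.-** Let $K$ have bundle form. A line meets $S$ in at most one cell, or in a union of bundles of one component. So $K$ is closed under pasting on every non-null line, and $\mathcal D_K$ is reversible by Lemma 1(b). The vacuous set is also reversible.

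Conversely, let $\mathcal D$ be reversible and not vacuous. Call a line *informative* if its conditional set is not vacuous. Each argument below also holds with rows and columns exchanged.

*Part 1: an informative row is positive, and its existence implies that of an informative column.* By (1), if a member of $\mathcal C$ is non-positive and not identically zero on a line, then a step on that line has a negative constant.

Let $f\in\mathcal C$ vanish outside row $x$ and have a negative value. Decompose it by columns as in (2), $f=g(Y)+\sum_yh_y$. Then $g$ has a negative value, so by (1) we have $g(y)>0$ for some $y$. The gamble $h_y$ is negative at every $(x',y)$ with $x'\ne x$, so column $y$ is informative. Decomposing $h_y$ by rows gives $g'(X)\in\mathcal C$ with $g'(x')<0$ for all $x'\ne x$. Hence row $x$ is positive.

*Part 2: $\mathcal D=\mathcal D_{\mathcal M}$.* Let $h\in\mathcal C$ vanish outside column $y$, with $\underline E[h|Y=y]=0$. We first show that $h\ge0$.

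Decompose $h=g(X)+\sum_xh_x$ by rows, and then decompose each summand by columns. Let $\gamma(Y)$ be the sum of all the resulting functions of $Y$. For every $y'$ we have $(h-\gamma(y'))\mathbf 1_{Y=y'}\in\mathcal C$, so $\gamma(y')\le\underline E[h|Y=y']=0$. By (1), each of those functions of $Y$ is zero.

Thus the restriction of $h_x$ to any column is in $\mathcal C$. That restriction is supported on one cell, so $h_x\ge0$. On row $x$ and outside column $y$ we have $h_x=-g(x)$. Therefore $g\le0$, so $g=0$ and $h\ge0$.

It follows that if $h\in\mathcal C$ is supported on a line and has a negative value, then its lower prevision given that line is positive. By Part 1, $\underline E[h]>0$.

Now take any $f\in\mathcal C$. Decompose it by rows, obtaining $g(X)$, and decompose $g$ by columns, obtaining $\gamma(Y)$. If all the summands supported on lines are non-negative, then $f\ge g\ge\gamma$ pointwise, so $\min f\ge\max\gamma\ge0$. Otherwise $\underline E[f]>0$. This proves $\mathcal D=\mathcal D_{\mathcal M}$.

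Since $\mathcal D$ is not vacuous, the second case occurs and some line is informative. By Part 1 there are a positive row and a positive column.

*Part 3: every non-null cell is positive.* Suppose first that column $y$ is positive and $(x,y)$ is not null. Choose $P\in\mathcal M$ minimizing $P(Y=y)$. Pasting $Q\in\mathcal M(Y=y)$ into $P$ gives another minimizer $P_Q$. Whenever $P_Q(X=x)>0$,

$$P_Q(Y=y|X=x)=\underline p(Y=y|X=x),\tag{3}$$

since otherwise pasting on row $x$ would reduce the probability of column $y$.

Some $Q$ gives positive mass to $(x,y)$, so the right side of (3) is positive. Hence row $x$ is informative, and so positive. Therefore the cell is positive.

Now let $(x,y)$ be any non-null cell. If row $x$ were not informative, pasting would show that none of its cells is null. One of them lies in a positive column, so the row would be informative after all. Thus row $x$ is positive, and the transposed argument shows that $(x,y)$ is positive. All the members of $\mathcal M$ therefore have the same support $S$.

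*Part 4: $\mathcal M$ has bundle form.* Call a line *long* if it contains at least two cells of $S$. Let $(x,y)\in S$ lie in a long row. The left side of (3) is

$$\frac{P(Y=y)\,Q(x,y)}{P(Y=y)\,Q(x,y)+\rho},$$

where $\rho=P(X=x,Y\ne y)>0$ does not depend on $Q$. So $Q(x,y)$ is the same for every $Q\in\mathcal M(Y=y)$.

Consequently an inner cell has a constant conditional probability on each of its lines. The non-inner cells of a long line, if there are any, form one bundle, whose conditional probability is then constant too.

Any two long lines of a component are joined by a chain of long lines meeting in inner cells, so the ratio of their probabilities is constant on $\mathcal M$. Every bundle other than an isolated cell lies in a long line. Hence $w_b=P(b|\Gamma)$ is constant on $\mathcal M$.

Let $K_0$ and $K_b$ be the sets of distributions that $\mathcal M$ induces on the components and within $b$. Pasting on a long line changes only the distribution within its bundle of non-inner cells. So these distributions can be chosen independently of each other and of $r$. This is the bundle form.

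For (a), if $S=\Omega$ there is one component and every cell is inner, so $K$ is a single probability. For (b), take $\omega\in S$. The gamble $\mathbf 1_{\{\omega\}}-\underline p(\omega)$ is in the closure of $\mathcal D_K$ but not in $\mathcal D_K\cup\{0\}$. ■

**Example 1** *Let $X,Y$ be binary and $P$ uniform. Let $\mathcal D$ be generated by $\mathcal D_{\{P\}}$ and the gamble $\mathbf 1_{X=0}(\mathbf 1_{Y=0}-\mathbf 1_{Y=1})$. Its credal set is still $\{P\}$, and $X$ is a cut. As $\mathcal D$ is not Bayesian, $Y$ is not a cut. One boundary gamble has oriented the arc.*

**Example 2** *Let $X,Y$ be binary, and let $K$ be given by $P(X=Y)=1$ and $P(X=0)\in[0.3,0.6]$. Then $\mathcal D_K$ is reversible. With the interval $[0,0.6]$, the credal set is still closed under pasting on every line. But its members have different supports, so no coherent set with this credal set is reversible.*

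## 4 Semigraphoid Axioms

Moral proved versions of all the graphoid properties except symmetry. We now determine when unconditional irrelevance holds in both directions, and deduce that his list has no finite completion. An implication between statements is *valid* if it holds in every coherent set.

**Theorem 2**

*(a) $I(X,Y|\emptyset)$ and $I(Y,X|\emptyset)$ both hold if and only if the set on $(X,Y)$ is vacuous, or is Bayesian with $X$ and $Y$ independent.*

*(b) For every $k$ there is a set of statements that is closed under the valid implications with at most $k$ antecedents, but not under all valid implications.*

**Proof.-** In (a) only necessity needs proof. By Theorem 1, a non-vacuous set with both properties is $\mathcal D_K$, with a common support $S$. Its informative lines are exactly those that meet $S$. All the rows have the same conditional set, so they all meet $S$, and in the same columns. Likewise all the columns meet $S$. Thus $S=\Omega$ and the set is Bayesian.

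For (b) we adapt Studený's argument [13]. Take $n>\max(k,2)$ and variables $W,Y,X_1,\dots,X_n$, with indices modulo $n$. Let $\Sigma$ consist of the statements which, after deleting $W$, either have an empty first or second argument, or become $I(X_i,Y|X_{i+1})$ or $I(Y,X_i|X_{i+1})$ for some $i$.

Under $\Sigma$, the variable $W$ and the vector of all the others are irrelevant to each other. By (a), a set satisfying $\Sigma$ is vacuous or Bayesian. In the Bayesian case, the chain rule for mutual information gives

$$\sum_i\mathrm{MI}(X_{i+1};Y|X_i)=\sum_i\mathrm{MI}(X_i;Y|X_{i+1})=0.$$

So $\Sigma$ implies $I(X_2,Y|X_1)$, which is not in $\Sigma$.

Any $k$ members of $\Sigma$ leave some index $i$ unused, say $i=n$. Let $\sigma\notin\Sigma$, and let $T$ be its set of variables other than $W$. We give a Bayesian set that satisfies those $k$ statements and violates $\sigma$. All the variables take values $\pm1$, and $W$ is uniform and independent of the rest.

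If $T$ is contained in no triple $\{X_i,X_{i+1},Y\}$ with $i<n$, use the distribution proportional to $1+\frac12\prod_{t\in T}t$. It is uniform on each of these triples and violates $\sigma$.

Otherwise use the symmetric Markov chain $X_1,\dots,X_n,Y$ with correlation $\frac12$ between neighbours. Its only non-trivial independence within such a triple is that of $X_i$ and $Y$ given $X_{i+1}$, so it violates $\sigma$. ■

## 5 The Canonical Chain Graph

### 5.1 Cuts of an Arbitrary Set

**Lemma 2** *In any coherent set, a non-empty intersection of two modules is a module.*

**Proof.-** Let $M,N$ be the modules, $J=M\cap N$, $M'=M\setminus J$ and $N'=N\setminus J$. We may assume that $M'$ and $N'$ are not empty. Say that a gamble *splits* if it is the sum of a member of $\mathcal C$ constant on $J$ and a member of $\mathcal C$ vanishing outside $J$. After a step on $M$, it is enough to split each $f\in\mathcal C$ that vanishes outside $M$.

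*Case 1: $\underline E[f|M]=0$.* Make a step on $N$ with constant $d$. Then make a step on $M$ in each of the two summands, with constants $c_1$ and $c_2$. We obtain $(f-c_1-c_2)\mathbf 1_M\in\mathcal C$, so $c_1+c_2\le0$. The gambles $c_1\mathbf 1_M+d\mathbf 1_{N'}$ and $c_2\mathbf 1_M-d\mathbf 1_{N'}$ are in $\mathcal C$, and their sum is non-positive. By (1), $d=0$. The step on $N$ was therefore $f=f\mathbf 1_{M'}+f\mathbf 1_J$, which splits $f$.

*Case 2: $\underline E[f|M]>0$.* If $Q(J)=0$ for all $Q\in\mathcal M(M)$, then $f[J/\min f]\in\mathcal C$ and $f$ splits. So assume that $Q_1(J)>0$ for some $Q_1\in\mathcal M(M)$. Choose $\eta>0$ with $g=f-\eta\mathbf 1_M\in\mathcal C$. If $g$ splits, so does $f$.

Put $M_t=N$ for odd $t$, $M_t=M$ for even $t$, and $O_t=M_t\setminus J$. Starting from $r_0=g$, make a step on $M_t$ in $r_{t-1}$, with constant $e_t$, and let $r_t=(r_{t-1}-e_t)\mathbf 1_{M_t}$. Write $s_t=e_1+\dots+e_t$. For $t\ge1$ the following gambles are in $\mathcal C$:

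$$r_t=(g-s_t)\mathbf 1_J-e_t\mathbf 1_{O_t},\tag{4}$$

$$g-r_t=g[J/s_t]+e_t\mathbf 1_{O_t},\tag{5}$$

$$r_t-r_{t+1}=e_{t+1}\mathbf 1_{M_{t+1}}-e_t\mathbf 1_{O_t}.\tag{6}$$

If $e_t\ge0$, then (4) gives $(g-s)\mathbf 1_J\in\mathcal C$ for all $s\le s_t$. If $e_t\le0$, then (5) gives $g[J/s]\in\mathcal C$ for all $s\ge s_t$. So if $e_te_{t+1}\le0$ for some $t$, then $g$ splits with $s=s_{t+1}$. Two possibilities remain.

Suppose that all $e_t>0$. Then $s_t\le\max g$, so $e_t\to0$. Take an even $t$ with $e_t\le\eta$. By (4) and (5),
$$f=(g-s_t)\mathbf 1_J+\big(g[J/s_t]+\eta\mathbf 1_M\big)$$
is a splitting.

Suppose that all $e_t<0$. If some $s_t\le\min g$, then $g$ splits. Otherwise $e_t\to0$. By (6), both $M'$ and $N'$ have positive lower probability given $M\cup N$.

We claim that $\underline p(J|M)>0$. If not, take $Q_0\in\mathcal M(M)$ with $Q_0(J)=0$, and take $P\in\mathcal M(M\cup N)$ maximizing $P(N')$. Pasting $Q_0$ into $P$ and conditioning on $N$ gives $R\in\mathcal M(N)$ with $R(N')=1$. Pasting first $Q_1$ and then $R$ into $P$ increases the probability of $N'$. This contradicts Lemma 1(a),(c), and proves the claim.

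For large even $t$ we therefore have $\eta\mathbf 1_J+e_t\mathbf 1_{M'}\in\mathcal C$. Adding this to (4) shows that
$$f=(g-s_t+\eta)\mathbf 1_J+\big(g[J/s_t]+\eta\mathbf 1_{M'}\big)$$
is a splitting. ■

**Theorem 3** *A family of subsets of $V$ is the family of cuts of a coherent set, for some finite ranges of the variables, if and only if it contains $\emptyset$ and $V$ and is closed under unions.*

**Proof.-** Necessity follows from Lemma 2. Conversely, let $\mathcal F$ be such a family. If it contains every subset, take the vacuous set.

Otherwise, consider all the pairs $\gamma=(N,v)$ with $v\in N\subseteq V$ such that no $A\in\mathcal F$ satisfies $v\in A\subseteq N$. Every $N\notin\mathcal F$ occurs in a pair, because the union of the members of $\mathcal F$ contained in $N$ is not $N$. The set $V$ occurs in none.

For each $\gamma=(N,v)$ define a group of three configurations, numbered $t=1,2,3$:

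- $X_u=(\gamma,t)$ for $u\notin N$;
- $X_u=0$ for $u\in N\setminus\{v\}$;
- $X_v=(\gamma,1)$ if $t\le2$, and $X_v=(\gamma,3)$ if $t=3$.

All these configurations are distinct. Let $K$ consist of the probabilities concentrated on them that give the same mass to all the groups, and give each configuration at least a quarter of the mass of its group.

The set $K$ is closed under pasting on a single configuration and on a union of whole groups. It is not closed under pasting on the first two members of a group: their ratio can vary, but it must be one when the third member has half the mass.

An event $\{X_A=a\}$ meets the support, if at all, in a set of one of these three kinds. The last kind occurs for some $a$ exactly when $v\in A\subseteq N$ for some pair. By Lemma 1(b), the cuts of $\mathcal D_K$ are the members of $\mathcal F$. ■

There are doubly exponentially many such families, so graphs on $V$ cannot represent them all. The next subsection shows that null states are the only obstacle.

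### 5.2 Sets without Null States

**Lemma 3** *Let $\mathcal D$ have no null states, and let $A,A'$ be cuts, neither containing the other. Then each $\mathcal D(X_{A\triangle A'}|x_{A\cap A'})$ is vacuous or Bayesian, and every set between $A\cap A'$ and $A\cup A'$ is a cut.*

**Proof.-** Since $A\cup A'$ is a cut, we may pass to the marginal on it. Fix an event $N=\{X_{A\cap A'}=z\}$. The conditional set on $N$ has no null states and is reversible for the pair $(X_{A\setminus A'},X_{A'\setminus A})$. By Theorem 1 it is vacuous or Bayesian.

We show that $N$ is a module. Let $f\in\mathcal C$. Replacing a gamble on each row of $N$, or on each column, by its conditional lower prevision keeps it in $\mathcal C$. In the vacuous case, doing this for rows and then for columns gives $f[N/\min_Nf]\in\mathcal C$, as required.

In the Bayesian case, let $P$ be the probability on $N$. We may assume that $f$ is not constant on $N$, so it is not constant on some line $M$ of $N$. A step on $M$ then has a constant $c<E_P[f|M]$. Hence $f[M/c]\in\mathcal C$ has a mean $m<E_P[f]$ on $N$.

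As $P$ is strictly positive, alternate averaging over rows and columns converges uniformly on $N$ to this mean. Thus $f[N/m']\in\mathcal C$ for all $m'>m$. Choosing $m'<E_P[f]$ also gives $(f-m')\mathbf 1_N\in\mathcal C$.

So $N$ is a module. By Lemma 1(c), every non-empty subset of $N$ is a module, and this gives the last assertion. ■

For an ordered partition $B_1,\dots,B_m$ of $V$, write $V_k=B_1\cup\dots\cup B_k$ and $V_0=\emptyset$. Each block will be marked *rigid* or *free*. A free block must have at least two variables.

**Theorem 4** *Let $\mathcal D$ be coherent and have no null states. There is a unique marked ordered partition of $V$ such that the cuts of $\mathcal D$ are exactly*

1. *the sets $V_0,\dots,V_m$, and*
2. *the sets between $V_{k-1}$ and $V_k$, for each free block $B_k$.*

*If $B_k$ is free, each $\mathcal D(X_{B_k}|x_{V_{k-1}})$ is vacuous or Bayesian.*

**Proof.-** By Lemma 3, the cuts are closed under unions and intersections. Let $L_j$ be the least cut containing $j$, and write $i\preceq j$ when $i\in L_j$. This is a preorder, and the cuts are its lower sets. Write $i\parallel j$ when $i$ and $j$ are incomparable.

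Suppose $i\parallel j$ and $j\parallel l$, with $i\ne l$. If $i\preceq l$, then $i,l\in L_l\setminus L_j$. By Lemma 3, $(L_l\cap L_j)\cup\{l\}$ is a cut. It contains $l$ and not $i$, a contradiction. In the same way $l\preceq i$ is impossible. So being equal or incomparable is an equivalence relation.

Take its classes with at least two elements as the free blocks. Divide the remaining variables into rigid blocks by the equivalence $i\preceq j\preceq i$. A variable outside a free block is comparable with all its members, so it is strictly above all of them or strictly below all of them. The blocks are therefore totally ordered, and the lower sets are those listed.

The partition is unique because $V_0,\dots,V_m$ are exactly the cuts comparable with every cut. The last assertion is Lemma 3 applied to $V_{k-1}\cup\{i\}$ and $V_k\setminus\{i\}$, for any $i\in B_k$. ■

The *canonical chain graph* of $\mathcal D$ consists of this marked ordered partition and the following links.

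- If $B_k$ is rigid, join all its variables by undirected links. Draw an arc to each of them from every variable on which $\mathcal D(X_{B_k}|x_{V_{k-1}})$ depends.
- If $B_k$ is free and $j\in B_k$, link $i$ to $j$ when $\mathcal D(X_j|x_{V_k\setminus\{j\}})$ depends on $x_i$. The link is an arc if $i\in V_{k-1}$ and is undirected if $i\in B_k$.

Inside a free block this dependence is symmetric, by the last part of Theorem 4 and the symmetry of probabilistic independence.

**Theorem 5** *Let $\mathcal D$ be coherent and have no null states, and let $V$ be the disjoint union of $A$, $B$ and $Z$. Then $I(A,B|Z)$ holds if and only if $A\cup Z$ is one of the sets listed in Theorem 4 and no link of the canonical chain graph joins $A$ and $B$.*

**Proof.-** We may assume that $A\cup Z$ is a cut. Then no arc goes from $B$ to $A$. For each block that meets $B$, put $T_k=B_k\cap B$ and consider the sets

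$$\mathcal D(X_{T_k}|x_{V_k\setminus T_k}).\tag{7}$$

Since the $V_k$ are cuts, $\mathcal D(X_B|x_A,x_Z)$ is generated by the sets (7) whose conditions extend $(x_A,x_Z)$. Conversely, each of them is obtained from it by conditioning and marginalization. So $I(A,B|Z)$ holds if and only if no set (7) depends on $x_A$.

If $B_k$ is rigid, then $T_k=B_k$, and the condition says that no arc goes from $A$ to $B_k$.

If $B_k$ is free, the set (7) is vacuous or Bayesian. It determines the sets $\mathcal D(X_j|x_{V_k\setminus\{j\}})$, $j\in T_k$, and they determine it. Indeed, they are vacuous exactly when it is, and a strictly positive probability is determined by its one-variable conditionals. So the condition says that no link joins $A$ and $T_k$. ■

A statement involving fewer variables is decided by the canonical graph of the corresponding marginal.

This settles Moral's question on the direction of arcs for sets without null states. The chain rule holds in a given order exactly when all its initial segments are cuts. Such an order exists if and only if every rigid block is a single variable. The possible orders are then those that list $B_1,\dots,B_m$ consecutively.

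By reverse decomposition [11, Theorem 3], every order compatible with a minimal I-map in Moral's sense is of this kind. So two such I-maps can give opposite directions to an arc only inside a free block.

## 6 Credal Networks

Credal networks use irrelevance without requiring a decomposition. Given a directed acyclic graph on $V$, let $An(i)$ be the set of ancestors of $i$ and $ND(i)$ its set of non-descendants. Neither contains $i$.

A *network* gives a coherent local set on $X_i$ for each configuration of the parents of $i$. Its *joint set*, the irrelevant natural extension, is generated by the gambles $\mathbf 1_c\,g(X_i)$, where $c$ is a configuration of $ND(i)$ and $g$ belongs to the local set selected by $c$. De Bock and de Cooman [3] proved that this set $\mathcal D$ is coherent and that

$$\mathcal D(X_i|c)\text{ is the local set selected by }c.\tag{8}$$

### 6.1 Equivalent Networks

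Let $K_i(x)$ be the local credal set of $i$ selected by the configuration $x$. The joint credal set $\mathcal M$ consists of the $P$ such that $P(X_i|x_{ND(i)})\in K_i(x)$ whenever the conditional is defined.

A network is *positive* if all the members of its local credal sets are strictly positive. Let $J$ be the set of *imprecise* nodes, those for which some $K_j(x)$ has more than one element. For $i\notin J$, let $p_i(x)$ be the probability of $x_i$ given its parents, and put $\pi=\prod_{i\notin J}p_i$.

**Theorem 6** *Two positive networks on the same variables have the same joint credal set if and only if*

1. *they have the same set $J$ of imprecise nodes;*
2. *each $j\in J$ has the same ancestors in both, and the same set $K_j(x)$ for every $x$;*
3. *they have the same function $\pi$.*

**Proof.-** Call a set *ancestral* if it contains the ancestors of its members. If $A$ is ancestral and $i$ is maximal in $A$, then $An(i)\subseteq A\setminus\{i\}\subseteq ND(i)$. By convexity, every $P\in\mathcal M$ satisfies

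$$P(X_i|x_{A\setminus\{i\}})\in K_i(x).\tag{9}$$

In particular, by induction on $A$, every $P\in\mathcal M$ is strictly positive.

A *selection* chooses some $q_i(\cdot|x_{An(i)})\in K_i(x)$ separately for every node and every configuration of its ancestors. The product of any selection is in $\mathcal M$.

Let $\bar p_i(x)=\max\{Q(x_i):Q\in K_i(x)\}$. By (9), and by using selections,

$$\max_{P\in\mathcal M}P(x)=\prod_{i\in V}\bar p_i(x).\tag{10}$$

If $P$ attains this maximum, every factor in the chain rule is maximal, in every order compatible with the graph. Thus

$$P(x_A)=\prod_{i\in A}\bar p_i(x)\quad\text{for every ancestral }A.\tag{11}$$

*Necessity.* Use primes for the second network. Let $j\in J$, and choose a configuration $z$ such that $Q(z_j)$ is not constant for $Q\in K_j(z)$. Suppose that some $i\in An(j)$ lies outside $A'=An'(j)\cup\{j\}$. Let $x$ differ from $z$ exactly at $i$.

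Take a selection for the first network that maximizes the probability of $x$. Since $z_{An(j)}\ne x_{An(j)}$, we can vary $q=q_j(\cdot|z_{An(j)})$ without changing $P(x)$. By (11) for the second network, $P(x_{A'})$ does not change either.

But $P(x_{A'})$ is a sum over configurations whose $j$-th coordinate is $z_j$, and $z$ is one of them. It is therefore a strictly increasing affine function of $q(z_j)$. This contradiction proves $An(j)\subseteq An'(j)$.

Given this inclusion, when we vary only $q$, the probability $P(X_j=t|z_{An'(j)})$ is proportional to $q(t)\ell(t)$ for a fixed positive function $\ell$. Different choices of $q$ give different conditionals, all of them in $K'_j(z)$. So $j\in J'$.

By symmetry, $J=J'$ and $An(j)=An'(j)$ for $j\in J$. Both $K_j(x)$ and $K'_j(x)$ then equal $\{P(X_j|x_{An(j)}):P\in\mathcal M\}$. Finally, (10) gives $\pi=\pi'$.

*Sufficiency.* We describe $\mathcal M$ using only the data in 1–3. Call $T\subseteq J$ *initial* if it contains all the ancestors in $J$ of its members. Let $T^\circ$ be the least ancestral set containing $T$. For a function $W$ on $\Omega$, put $W_T=\sum_{x_{J\setminus T}}W$.

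We claim that $\mathcal M$ is the set of products $\pi W$, with $W>0$, such that:

- $W_\emptyset=1$, and $W_T$ depends only on $x_{T^\circ}$ for every initial $T$;
- if $T$ and $T\cup\{j\}$ are initial and $j\notin T$, then $W_{T\cup\{j\}}/W_T$, as a function of $x_j$, belongs to $K_j(x)$.

Let $P\in\mathcal M$. For ancestral $A$, put $F_A=P(x_A)/\prod_{i\in A\setminus J}p_i$, and let $W=F_V$. Let $i$ be maximal in $A$. By (9), $F_{A\setminus\{i\}}=F_A$ if $i\notin J$, and $F_{A\setminus\{i\}}=\sum_{x_i}F_A$ if $i\in J$. Removing maximal nodes one at a time gives $F_A=W_{A\cap J}$. The first condition follows with $A=T^\circ$. The second is (9) for $A=(T\cup\{j\})^\circ$, in which $j$ is maximal.

Conversely, let $W$ satisfy the conditions and put $P=\pi W$. Then, for ancestral $A$,
$$P(x_A)=W_{A\cap J}\prod_{i\in A\setminus J}p_i.$$
This follows by downward induction, summing out a maximal node $i$. If $i\in J$, only $W_{A\cap J}$ involves $x_i$. If $i\notin J$, then $i\notin(A\cap J)^\circ$, so only $p_i$ involves $x_i$.

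Taking $A=\emptyset$ shows that $P$ is a probability. Taking $A=ND(i)\cup\{i\}$ and $A=ND(i)$ shows that $P\in\mathcal M$. ■

In particular, suppose that every node of a positive network has at least one imprecise local set. Then the joint credal set determines the ancestor relation and all the local credal sets. The only arcs it cannot detect are those implied by transitivity on which the local credal sets do not depend.

**Example 3** *Take a positive network $X\to Y\to Z$ in which only $Z$ is imprecise. No positive network on $X\leftarrow Y\to Z$ has the same joint credal set, because $Z$ would lose an ancestor. An equivalent network is obtained by reversing $X\to Y$ with Bayes' rule and adding the arc $X\to Z$, leaving the local sets of $Z$ unchanged.*

### 6.2 The Least Structure

Undirected blocks can be allowed here too. A preorder $\preceq$ on $V$ gives a partition into blocks and a partial order on them. We say that $\mathcal D$ *factorizes* over $\preceq$ if it is the joint set of a network whose nodes are these blocks and whose ancestor relation is this order. A smaller preorder has finer blocks and fewer related pairs of variables.

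**Theorem 7** *Every closed coherent set, and in particular every finitely generated one, factorizes over a preorder that is contained in all the others over which it factorizes.*

**Proof.-** Every set factorizes over the preorder with one block. So it is enough to show that factorization over $\preceq_1$ and $\preceq_2$ implies factorization over their intersection $\preceq$.

For a block $B$ of $\preceq$ and a configuration $a$ of $An(B)$, define the local set as the intersection of the sets $\mathcal D(X_B|c)$, over the configurations $c$ of $ND(B)$ that extend $a$. The joint set of this network is contained in $\mathcal D$. The closed pointed cone $\mathcal C$ is generated by its extreme rays. So it remains to show that this joint set contains every gamble $r$ that spans an extreme ray and has a negative value.

Call a variable *fixed* if $r$ vanishes unless the variable takes one particular value, *idle* if $r$ does not depend on it, and *active* otherwise. No variable is both fixed and idle. Since $r$ takes both signs, there is an active variable $i$.

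By extremality, $r$ is one of the generating gambles of each of the two given networks. Let $B^1$ and $B^2$ be the corresponding blocks. In network $k$, the non-descendants of $B^k$ are fixed and its descendants are idle. Hence $i$ belongs to $B=B^1\cap B^2$, which is a block of $\preceq$.

A non-descendant of $B$ is a non-descendant in one of the two networks, so it is fixed. A descendant of $B$ is a descendant in one of them, so it is idle. Thus $r=\mathbf 1_c\,g(X_B)$ for a configuration $c$ of $ND(B)$.

Let $j\in ND(B)\setminus An(B)$. Then $j\not\preceq_k i$ for $k=1$ or $k=2$. As $j$ is fixed, in network $k$ it is neither an ancestor, a member nor a descendant of $B^k$. By (8), changing its value in $c$ gives another gamble of $\mathcal D$.

The new gamble has the same fixed and idle variables as $r$, so (8) applies to it in both networks and the argument can be repeated. Hence $\mathbf 1_{c'}\,g\in\mathcal D$ for every $c'$ that agrees with $c$ on $An(B)$. This says that $g$ belongs to the local set defined above. ■

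Some hypothesis is needed: a Bayesian set on two dependent variables factorizes over both total orders, but not over their intersection.

## 7 Conclusions

We have classified the coherent sets of desirable gambles on two variables whose arc can be reversed, and the families of cuts on any number of variables. Without null states, the joint set determines an ordered chain graph, and the order can be changed only where the model is Bayesian or vacuous. In positive credal networks, the joint credal set determines the ancestors and the local credal sets of every imprecise node.

Two questions remain open. Theorem 6 assumes positivity and Theorem 7 assumes closedness, and we do not have a single result for networks that mix precise assessments with zero lower probabilities. Also, our results start from an exactly known joint set. To use them for learning, one would need stability bounds for sets that decompose only approximately.

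## References

[1] F.G. Cozman. Credal networks. *Artificial Intelligence*, 120:199–233, 2000.

[2] J. De Bock. Credal networks under epistemic irrelevance. *International Journal of Approximate Reasoning*, 85:107–138, 2017.

[3] J. De Bock and G. de Cooman. Credal networks under epistemic irrelevance: the sets of desirable gambles approach. *International Journal of Approximate Reasoning*, 56:178–207, 2015.

[4] A. Ellis. On dynamic consistency in ambiguous games. *Games and Economic Behavior*, 111:241–249, 2018.

[5] L.G. Epstein and M. Schneider. Recursive multiple-priors. *Journal of Economic Theory*, 113:1–31, 2003.

[6] W.M. Gorman. The structure of utility functions. *Review of Economic Studies*, 35:367–390, 1968.

[7] M. Hu and X. Li. Independence under the G-expectation framework. *Journal of Theoretical Probability*, 27:1011–1020, 2014.

[8] E. Miranda and M. Zaffalon. Conformity and independence with coherent lower previsions. *International Journal of Approximate Reasoning*, 78:125–137, 2016.

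[9] R.H. Möhring and F.J. Radermacher. Substitution decomposition for discrete structures and connections with combinatorial optimization. *Annals of Discrete Mathematics*, 19:257–356, 1984.

[10] P. Mongin and M. Pivato. Ranking multidimensional alternatives and uncertain prospects. *Journal of Economic Theory*, 157:146–171, 2015.

[11] S. Moral. Epistemic irrelevance on sets of desirable gambles. In *Proceedings of the Second International Symposium on Imprecise Probabilities and Their Applications (ISIPTA '01)*, 2001.

[12] J. Pearl. *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann, San Mateo, 1988.

[13] M. Studený. Conditional independence relations have no finite complete characterization. In *Transactions of the 11th Prague Conference on Information Theory, Statistical Decision Functions and Random Processes*, volume B, pages 377–396. Kluwer, 1992.

[14] T. Verma and J. Pearl. Equivalence and synthesis of causal models. In *Proceedings of the Sixth Conference on Uncertainty in Artificial Intelligence*, 1990.

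[15] B. von Stengel. Closure properties of independence concepts for continuous utilities. *Mathematics of Operations Research*, 18:346–389, 1993.

[16] P. Walley. *Statistical Reasoning with Imprecise Probabilities*. Chapman and Hall, London, 1991.
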